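\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hG}{\hat{\mathcal{G}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal discretization in dynamic discrete choice models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mass transport approach to discrete choice replaces the distribution of the utility shocks by one with $S$ support points. We ask how accurate the best such replacement is. With $D+1$ actions, and for every shock distribution with a moment of order greater than one, the smallest uniform error in the social surplus function is $(\kappa_D\|q\|_{D/(D+1)}+o(1))\,S^{-1-1/D}$. Here $q$ is the density of the shock differences and $\kappa_D>0$ depends only on $D$. The same number is the worst-case error in the value of the transport problem and, up to the factor $1/(1-\beta)$, in the value function of a dynamic model. Optimal support points have limiting density proportional to $q^{D/(D+1)}$, and for continuous shocks with full support no equally weighted scheme attains the optimal exponent. Payoffs read from the Lagrange multipliers cannot converge uniformly faster than $1/S$, but payoffs read from the optimal values can.
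\end{abstract}

\maketitle

\section{Introduction}

Outside the logit family, a dynamic discrete choice model is often solved and estimated after its utility shocks have been replaced by finitely many points. In the Mass Transport Approach (MTA) of Chiong, Galichon and Shum (2016; hereafter CGS), this replacement turns the Hotz and Miller (1993) inversion of conditional choice probabilities into an assignment game between the $D+1$ actions and $S$ shock vectors. CGS use equally weighted random draws, and they motivate the equal weights by Kennan's (2006) characterization of the best $S$-point approximation. Kennan's proposition concerns a distance between univariate distribution functions. The choice model, however, depends on the shocks only through the social surplus function $\G$. What is the best $S$-point approximation when the error is measured on $\G$, and how good is it?

Our first contribution is to answer this question asymptotically, for any shock distribution with a moment of order greater than one. The smallest uniform error $e_S$ satisfies
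\[
\lim_{S\to\infty}S^{1+1/D}\,e_S=\kappa_D\Big(\int q^{D/(D+1)}\Big)^{(D+1)/D},
\]
where $q$ is the density of the shock differences. No smoothness is assumed, and there is no logarithmic factor. With three actions the best error is of order $S^{-3/2}$, against $S^{-1/2}$ for random draws. We also find where the optimal support points lie and how they are weighted. For continuous shocks with full support, equal weights do not even attain the right exponent.

Our second contribution concerns the payoffs that the MTA recovers. We show that the Lagrange multipliers of the assignment game cannot converge uniformly faster than $1/S$, whatever the support points and weights, and that this rate is attained up to logarithms. The optimal values of the game are more accurate than its multipliers. Differencing them recovers the payoffs of a probit model, for instance, with error $O(S^{-1-1/D+\eta})$ for any $\eta>0$.

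The limit formula is modeled on Zador's (1982) theorem in quantization theory.\footnote{See also Bucklew and Wise (1982) and Graf and Luschgy (2000, Theorems 6.2 and 7.5). We follow the outline of their argument, and we treat unbounded supports in the manner of Pierce's (1970) lemma.} That theorem gives the same functional of $q$ for the Wasserstein distance $W_1$, but with the rate $S^{-1/D}$. For binary choice, our problem is the approximation of a convex function of one variable by a broken line, where the rate $S^{-2}$ and its constant are classical for smooth functions.\footnote{See Phillips (1968) and McClure (1975). Rossi, Tarim, Prestwich and Hnich (2014) compute optimal approximations for the normal distribution.} For $D\ge2$, the best general bounds we know of come from discrepancy theory and are of order $1/S$ times a power of $\log S$.\footnote{For bounded shocks, Theorem 1 of Aistleitner, Bilyk and Nikolov (2018) yields $O(S^{-1}(\log S)^{D-1/2})$. The principle of choosing scenarios by best uniform approximation of the objective is developed for stochastic programs by Henrion and R\"omisch (2022). Coresets for capacitated clustering, as in Prabhu, Schwiegelshohn, Shyam and Waingarten (2026), approximate similar dual functions by sampling.} The closest sharp result concerns the approximation of zonoids by zonotopes, where the integrands are $|v\cdot\xi|$ on a $D$-dimensional sphere and the rate is $S^{-1/2-3/(2D)}$ (Bourgain, Lindenstrauss and Milman (1989), Matou\v{s}ek (1996), Siegel (2023)). To our knowledge, neither the rate nor the limit for the social surplus function was known for any $D\geq2$.

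Section 2 sets up the model and the error criterion. Section 3 states the main results, and Section 4 applies them to the MTA estimator. Section 5 gives closing remarks. Appendix A lists the standard results we use, and Appendix B contains all proofs.

\section{Basic Model}

\subsection{The framework}

We use the setting of Rust (1987) and CGS. There is a finite set of states $x$, a set of actions $\Y=\{0,\dots,D\}$ with $D\ge1$, and a discount factor $\beta\in[0,1)$. Action $y$ yields $\bar u_y(x)+\varepsilon_y$. The vector $\varepsilon$ is drawn in each period, independently of the past and of the state, from a known distribution $Q$ with finite mean.\footnote{If $Q$ depends on the state, the approximation results apply to each state separately.} The social surplus function and its conjugate are
\[
\G(w)=\E_Q\big[\max_{y}(w_y+\varepsilon_y)\big],\qquad \G^*(p)=\sup_w\{p\cdot w-\G(w)\},
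\]
where $p$ ranges over the simplex $\Delta$ of choice probabilities. The ex-ante value function is the solution of
\begin{equation}\label{bellman}
V(x)=\G(w(x)),\qquad w_y(x)=\bar u_y(x)+\beta\,\E[V(x')\mid x,y].
\end{equation}

Write $\xi_y=\varepsilon_y-\varepsilon_0$, so that $\xi_0=0$. Let $\mu$ be the law of $\xi=(\xi_1,\dots,\xi_D)$, and let $q$ be the density of the absolutely continuous part of $\mu$. Throughout, $|\cdot|$ is the maximum norm, $\iota^y$ is the $y$-th unit vector, $\one=(1,\dots,1)$, and
\[
a=\frac{D}{D+1},\qquad \|q\|_a=\Big(\int q^a\Big)^{1/a}.
\]

\begin{assumption}[Moments]\label{ass:mom}
$\E|\xi|^m<\infty$ for some $m>1$.
\end{assumption}

\subsection{The error of a discretization}

Let $\hat Q$ put probabilities $\omega_1,\dots,\omega_S$ on points $\varepsilon^1,\dots,\varepsilon^S$. Hats denote objects computed under $\hat Q$. By Galichon and Salani\'e (2022) and CGS, the conjugate is given by an assignment game:
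\begin{equation}\label{lp}
-\hG^*(p)=\max_{\pi\ge0}\Big\{\sum_{y,s}\pi_{ys}\varepsilon^s_y:\ \sum_s\pi_{ys}=p_y,\ \sum_y\pi_{ys}=\omega_s\Big\}.
\end{equation}

\begin{definition}[Best $S$-point error]
Let $\err(\hat Q)=\sup_w|\hG(w)-\G(w)|$. We write $e_S$ for the infimum of $\err(\hat Q)$ over all distributions $\hat Q$ with at most $S$ support points.
\end{definition}

The static, dual and dynamic versions of the model all lead to this criterion.

\begin{proposition}\label{prop:loss}
For every $\hat Q$ and every $\beta\in[0,1)$,
\[
\err(\hat Q)=\sup_{p\in\Delta}|\hG^*(p)-\G^*(p)|=(1-\beta)\sup\max_x|\hat V(x)-V(x)|,
\]
where the last supremum is over all finite state spaces, transition probabilities and utility flows.
\end{proposition}

\section{The Best $S$-point Approximation}

\subsection{The rate of convergence}

Our first theorem says that $S$ well-chosen moments of the shocks determine the social surplus function to within $O(S^{-1-1/D})$.

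\begin{theorem}\label{thm:rate}
Under Assumption \ref{ass:mom}, for every $S\ge2$ there are at most $S$ integrable functions of $\xi$ with the following property. Any distribution $\hat Q$ with finite mean that gives them the same expectations as $Q$ satisfies, after a common constant is added to all its shocks,
\[
\err(\hat Q)\le C\,(\E|\xi|^m)^{1/m}\,S^{-1-1/D},
\]
where $C$ depends only on $D$ and $m$. One such $\hat Q$ has at most $S$ support points.
\end{theorem}

The functions are constructed in the proof. Apart from those that handle the tails, they are sums of smoothed indicators of dyadic boxes in the coordinates $(\varepsilon_z-\varepsilon_y)_{z\ne y}$, restricted to dyadic shells. If $Q$ is itself a large finite sample, the moment conditions are linear equations in the weights, and any basic feasible solution gives such a $\hat Q$.

\subsection{Exact asymptotics}

The distribution of the shock differences is a mixed derivative of order $D+1$ of the social surplus function (McFadden (1981)). In our coordinates, $\mu=L[\G(0,-v)]$ in the sense of distributions in $v\in\R^D$, where
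\[
L=\partial_1\partial_2\cdots\partial_D\,(\partial_1+\dots+\partial_D).
\]
This leads to a local problem in which $Q$ does not appear.

\begin{definition}[Local problem]
A \emph{pattern} on $(0,R)^D$ is a finitely supported nonnegative measure $\nu$ such that $\nu-\Leb=Lg$ on $(0,R)^D$ for some continuous function $g$ with $|g|\le1$. Let $n(R)$ be the least number of atoms of a pattern.
\end{definition}

\begin{proposition}\label{prop:rho}
The limit $\rho_D=\lim_{R\to\infty}n(R)/R^D$ exists and equals $\sup_R n(R)/R^D$. Moreover $2^{-D}/(D+1)\le\rho_D<\infty$, and $\rho_1=1/4$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:limit}
Under Assumption \ref{ass:mom}, $\|q\|_a$ is finite and
\[
\lim_{S\to\infty}S^{1+1/D}\,e_S=\kappa_D\,\|q\|_a,\qquad\text{where }\kappa_D=\rho_D^{\,1+1/D}.
\]
\end{theorem}

The formula can be read as follows. Since $L$ has order $D+1$, a cube of side $h$ that contains no support point forces an error of order $qh^{D+1}$. Equalizing this error across the support requires a spacing proportional to $q^{-1/(D+1)}$, and counting points gives $\|q\|_a$.

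The difficulty is that errors are not local. A change in one cube is felt along the indifference hyperplanes through it, and each such hyperplane meets about $S^{1-1/D}$ cubes. Adding their errors gives only $S^{-2/D}$. We show that an arbitrarily small fraction of the support points is enough to make these long-range effects negligible.

\subsection{Support points and weights}

\begin{theorem}\label{thm:points}
Let Assumption \ref{ass:mom} hold, with $\|q\|_a>0$. Let $\hat Q_S$ have at most $S$ support points, and suppose that $\err(\hat Q_S)/e_S\to1$. Let $X_S$ be the set of values of $\xi$ under $\hat Q_S$.

(i) The measure that puts mass $1/S$ on each point of $X_S$ converges weakly to the distribution with density $q^a/\int q^a$.

(ii) If $\mu(\partial U)=0$ and $\int_Uq>0$, the average probability of the points of $X_S$ in the Borel set $U$ is asymptotic to $\mu(U)\int q^a\big/\big(S\int_Uq^a\big)$.

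(iii) If all probabilities of $\hat Q_S$ are multiples of $1/S$, then $\mu$ is the uniform distribution on some set.
\end{theorem}

For absolutely continuous $\mu$, the optimal weights are therefore proportional, on local average, to $q^{1/(D+1)}$. The tails receive more points than under random sampling, and these points are lighter.

\begin{example}[Probit and logit]
If $\xi\sim N(0,\Sigma)$, the optimal support points are distributed in the limit as $N(0,(1+1/D)\Sigma)$, and
\[
\|q\|_a=\sqrt{2\pi}\,(\det\Sigma)^{1/(2D)}(1+1/D)^{(D+1)/2}.
\]
The Monte Carlo design of CGS has $D=2$ and $\det\Sigma=1/4$, so that $\|q\|_a\approx3.26$.

In the logit model, $q(\xi)=D!\prod_{y\in\Y}\theta_y$, where $\theta_y=e^{-\xi_y}/\sum_{z\in\Y}e^{-\xi_z}$. In the coordinates $\theta$, the limiting law of the optimal points is Dirichlet$(a,\dots,a)$, and
\[
\|q\|_a=D!\,\big(\Gamma(a)^{D+1}/(D-1)!\big)^{1+1/D}.
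\]
For binary logit this gives $e_S\sim\pi^2/(16S^2)$.\hfill$\blacksquare$
\end{example}

With unbounded shocks, equal weights cost more than a constant factor.

\begin{proposition}\label{prop:equal}
Suppose that $\xi_1$ has a continuous and strictly increasing distribution function on $\R$, and define $t(u)$ by $\Pr(\xi_1>t(u))=u$. If all probabilities of $\hat Q_S$ are multiples of $1/S$, then
\[
\err(\hat Q_S)\ge\frac{1}{12S}\Big[t\Big(\frac1{3S}\Big)-t\Big(\frac2{3S}\Big)\Big].
\]
In the logit model this is at least $(\log2)/(12S)$. In every case, $\err(\hat Q_S)$ is not $O(S^{-1-\eta})$ for any $\eta>0$.
\end{proposition}

\section{Implications for the MTA Estimator}

Suppose that $\mu$ is absolutely continuous with full support. For $p$ in the interior of $\Delta$ there is then a unique $w^0(p)\in\partial\G^*(p)$ with $\G(w^0(p))=0$ (CGS, Theorem 2). The first step of the MTA approximates $w^0(p(x))$ in each state. The second step normalizes the flow of a benchmark action $y_0$ to zero and sets
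\[
V=(\beta\Pi^0-I)^{-1}\big(w^0_{y_0}(p(x))\big)_x,\qquad \bar u_y(x)=w^0_y(p(x))+V(x)-\beta\,\E[V(x')\mid x,y],
\]
where $\Pi^0$ is the transition matrix of $y_0$. An error of at most $\delta$ in the first step thus produces an error of at most $2\delta/(1-\beta)$ in the utility flows. We study the part of the first-step error that is due to discretization.

\begin{assumption}[Smooth inversion]\label{ass:smooth}
$\mu$ is absolutely continuous with full support, and $w^0$ is $k\ge1$ times continuously differentiable on the interior of $\Delta$.
\end{assumption}

Logit and nondegenerate probit models satisfy this for every $k$.\footnote{Their choice probabilities are smooth in $w$, and the Jacobian of $(p_1,\dots,p_D)$ in $(w_1,\dots,w_D)$ is strictly diagonally dominant, so the inverse function theorem applies.} Fix a compact subset $P$ of the interior of $\Delta$, with nonempty relative interior.

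\subsection{Payoffs from the Lagrange multipliers}

CGS use the multipliers of (\ref{lp}) to obtain an element of the normalized identified set
\[
\hat{\mathcal I}_0(p)=\{w\in\partial\hG^*(p):\hG(w)=0\}.
\]
The next theorem determines the best accuracy of this procedure up to logarithms.\footnote{The bound on the multipliers in part (i) is a standard discrepancy argument. We include it to show that it can be had together with the optimal rate for $\G$.}

\begin{theorem}\label{thm:mult}
Let Assumptions \ref{ass:mom} and \ref{ass:smooth} hold.

(i) There are distributions $\hat Q_S$ with at most $S$ support points such that $\err(\hat Q_S)=O(S^{-1-1/D})$ and
\[
\sup_{p\in P}\ \sup_{w\in\hat{\mathcal I}_0(p)}|w-w^0(p)|=O\big(S^{-1}(\log S)^{2D}\big).
\]

(ii) There is $c>0$ with the following property. If $\hat Q_S$ has at most $S$ support points and $\err(\hat Q_S)\to0$, then for large $S$ every selection $\hat w(p)\in\hat{\mathcal I}_0(p)$ satisfies $\sup_{p\in P}|\hat w(p)-w^0(p)|\ge c/S$.
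\end{theorem}

\subsection{Payoffs from the optimal values}

The lower bound in (ii) comes from the jumps of the multipliers, and the optimal values have no jumps. Let $c_0,\dots,c_k$ be the numbers such that $\sum_ic_if(i)=f'(0)$ for all polynomials $f$ of degree at most $k$. For $0<t\le1/(2k)$, define
\[
\tilde w_y(p)=\hG^*(p)+\frac1t\sum_{i=0}^kc_i\,\hG^*\big(p+it(\iota^y-p)\big).
\]
This requires $1+k(D+1)$ solutions of (\ref{lp}), all with the same support points.

\begin{theorem}\label{thm:values}
Under Assumption \ref{ass:smooth}, $\sup_{p\in P}|\tilde w(p)-w^0(p)|\le C(t^k+\err(\hat Q)/t)$, where $C$ does not depend on $t$ or $\hat Q$. In particular, if $\err(\hat Q_S)=O(S^{-1-1/D})$ and $t=S^{-(1+1/D)/(k+1)}$, the error is
\[
O\big(S^{-(1+1/D)\,k/(k+1)}\big).
\]
\end{theorem}

When $k>D$ this is $o(1/S)$, which the multipliers cannot achieve under any consistent discretization.

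\section{Conclusion}

A random utility model with $D+1$ actions and continuous shocks can be reproduced to accuracy $\delta$ by about $\rho_D\int(q/\delta)^{D/(D+1)}$ shock vectors, and by no fewer. The same count governs the assignment game of the MTA and, after division of the error by $1-\beta$, the worst-case value function of a dynamic model.

The results are for fixed $D$. Our upper bounds have constants that grow quickly with $D$, and the gain over $1/S$ matters most when there are few actions. The constant $\kappa_D$ is characterized by the local problem, but we know its value only for $D=1$. Finding $\kappa_2$, and deciding whether a lattice pattern attains it, are open problems.

\appendix

\section{Background results}

\subsection{Convex analysis}

The following facts are standard (Rockafellar (1970), Sections 12, 23 and 24). The function $\G^*$ is finite on $\Delta$, and $\G(w)=\max_{p\in\Delta}\{p\cdot w-\G^*(p)\}$. The conditions $p\in\partial\G(w)$, $w\in\partial\G^*(p)$ and $\G(w)+\G^*(p)=p\cdot w$ are equivalent. If $w\in\partial\G^*(p)$ and $w'\in\partial\G^*(p')$, then $(p-p')\cdot(w-w')\ge0$. For a discrete distribution,
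\begin{equation}\label{subdiff}
\partial\hG(w)=\sum_s\omega_s\operatorname{conv}\{\iota^y:\ y\text{ maximizes }w_y+\varepsilon^s_y\}.
\end{equation}
Finally, if finite convex functions converge pointwise to a differentiable convex function, their subdifferentials converge to its gradient uniformly on compact sets.

\subsection{Measures}

We use \emph{Richter's theorem} (Richter (1957); see also Bayer and Teichmann (2006)). Given a finite measure on a measurable space and $n$ integrable real functions, there is a nonnegative measure on at most $n$ points of that space that gives these functions the same integrals.

We also use Lebesgue's differentiation theorem in the following form. For Lebesgue-almost every $x\in\R^D$, the total variation of $\mu-q(x)\Leb$ on $x+(0,r)^D$ is $o(r^D)$ as $r\to0$.

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
The formula for $\G^*$ in terms of $\G$ gives $\sup_\Delta|\hG^*-\G^*|\le\err(\hat Q)$. The formula for $\G$ in terms of $\G^*$ gives the reverse inequality.

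The Bellman operators defined by (\ref{bellman}) for $Q$ and $\hat Q$ are $\beta$-contractions that differ by at most $\err(\hat Q)$. Hence $\max_x|\hat V(x)-V(x)|\le\err(\hat Q)/(1-\beta)$. With a single state, $V=\G(\bar u)/(1-\beta)$ and $\hat V=\hG(\bar u)/(1-\beta)$. Since $\bar u$ is arbitrary, the bound is sharp.
\end{proof}

\subsection{Notation}

States play no further role, and $x$ now denotes a point of $\R^D$. Cubes have sides parallel to the axes. Apart from $\Leb$, measures are finite Borel measures on $\R^D$ with a finite first moment, and they are nonnegative unless called signed. We write $\sigma(\phi)=\int\phi\,d\sigma$. A measure $\nu$ \emph{matches} $\lambda$ on a set of functions if $\nu(\phi)=\lambda(\phi)$ for each of them.

For a signed measure $\sigma$, let
\[
G_\sigma(v)=\int\max_{y\in\Y}(\xi_y-v_y)\,d\sigma(\xi),\qquad v\in\R^{D+1}.
\]
For $v\in\R^D$ we set $v_0=0$. On $\R^D$ we then have $G_\sigma=E*\sigma$, where $E(v)=\max(0,-v_1,\dots,-v_D)$. Since $(\partial_1+\dots+\partial_D)E=1\{v\ge0\}-1$, the distribution $LE$ is the unit mass at the origin. Hence
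\begin{equation}\label{fund}
LG_\sigma=\sigma.
\end{equation}
The image of $\sigma$ under $\xi\mapsto u+h\xi$, with $h>0$, has the function $v\mapsto hG_\sigma((v-u)/h)$.

Suppose that $\sigma$ has total mass zero. Then $G_\sigma$ is unchanged when a constant is added to all $D+1$ coordinates. Since the integrand is $1$-Lipschitz in $\xi$,
\begin{equation}\label{crude}
|G_\sigma|\le\int|\xi-x|\,d|\sigma|(\xi)\qquad\text{for every }x\in\R^D.
\end{equation}
For such $\sigma$ define the seminorm $[\sigma]=\frac12(\sup G_\sigma-\inf G_\sigma)$.

If $\hat\mu$ is the law of $\xi$ under $\hat Q$, then
\[
\hG(w)-\G(w)=\E_{\hat Q}[\varepsilon_0]-\E_Q[\varepsilon_0]+G_{\hat\mu-\mu}(-w).
\]
So $\err(\hat Q)\ge[\hat\mu-\mu]$, with equality after a suitable constant is added to all shocks of $\hat Q$.

Let $N(\lambda,\delta)$ be the least number of atoms of a finitely supported measure $\nu$ with the same mass as $\lambda$ and $[\nu-\lambda]\le\delta$. Then
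\begin{equation}\label{convert}
N(\mu,\delta)\le S\ \Rightarrow\ e_S\le\delta,\qquad N(\mu,\delta)>S\ \Rightarrow\ e_S\ge\delta,
\end{equation}
and
\begin{equation}\label{subadd}
N(\lambda+\lambda',\delta+\delta')\le N(\lambda,\delta)+N(\lambda',\delta').
\end{equation}

\subsection{The rate}

We bound $[\sigma]$ by testing $\sigma$ against partitions of unity at all scales.\footnote{Chaining and dyadic boxes are standard tools of discrepancy theory (Matou\v{s}ek (1999)). Dividing a budget among box shapes is familiar from sparse grids (Bungartz and Griebel (2004)).} For $y\in\Y$, $\xi\in[0,1]^D$ and $t\in[0,1]$, let
\[
T_y(\xi,t)=(1+t+\xi_z-\xi_y)_{z\in\Y\setminus\{y\}}\in[0,4)^D.
\]
For $j\ge1$ and $l\in\{0,\dots,j\}^D$, partition $[0,4)^D$ into half-open dyadic boxes $B$ with sides $2^{l_1-j},\dots,2^{l_D-j}$. Let $\Phi_{j,y,l}$ be the family of functions
\[
\phi_B(\xi)=2^j\int_0^{2^{-j}}1\{T_y(\xi,t)\in B\}\,dt,\qquad\xi\in[0,1]^D.
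\]
Write $|l|_1=l_1+\dots+l_D$. The family has $4^D2^{Dj-|l|_1}$ members, which are nonnegative and sum to one. Moreover,
\begin{equation}\label{local}
\phi_B\text{ is $2^{j+2}$-Lipschitz, and $\{\phi_B>0\}$ has diameter at most $2^{|l|_1+2-j}$.}
\end{equation}
Indeed, the integral is the length of a possibly empty interval whose endpoints are $2$-Lipschitz in $\xi$. On $\{\phi_B>0\}$ each difference $\xi_z-\xi_y$ varies by at most $2^{|l|_1+1-j}$, and $\xi_z=(\xi_z-\xi_y)-(\xi_0-\xi_y)$.

\begin{lemma}\label{lem:chain}
If $\sigma$ is a signed measure of mass zero on $[0,1]^D$, then
\[
[\sigma]\le\sum_{j,y,l}2^{-j}\max_{\phi\in\Phi_{j,y,l}}|\sigma(\phi)|.
\]
\end{lemma}

\begin{proof}
We bound $|G_\sigma(v)-G_\sigma(0)|$ for $v\in\R^{D+1}$. We may assume $\min_yv_y=0$. Coordinates larger than $1$ can then be lowered to $1$ without changing the integrand on the cube. By continuity we may take $v\in[0,1)^{D+1}$.

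Let $v^j=2^{-j}\lfloor2^jv\rfloor$, so that $v^0=0$ and $v^j\to v$. One passes from $v^{j-1}$ to $v^j$ by at most one step $u\to u+2^{-j}\iota^y$ for each $y$, with $u\in2^{-j}\Z^{D+1}\cap[0,1)^{D+1}$. For such a step,
\begin{align*}
G_\sigma(u)-G_\sigma(u+2^{-j}\iota^y)
&=\int\!\!\int_0^{2^{-j}}1\{\xi_y-u_y-t>\xi_z-u_z\ \ \forall z\ne y\}\,dt\,d\sigma(\xi)\\
&=\int\!\!\int_0^{2^{-j}}1\Big\{T_y(\xi,t)\in\prod_{z\ne y}[0,1+u_z-u_y)\Big\}\,dt\,d\sigma(\xi).
\end{align*}
Each number $1+u_z-u_y$ is a multiple of $2^{-j}$ in $(0,2)$. By binary expansion, the product of intervals is a disjoint union of dyadic boxes, with at most one box of each shape $l$. The step therefore changes $G_\sigma$ by at most $2^{-j}\sum_l\max_{\phi\in\Phi_{j,y,l}}|\sigma(\phi)|$. Summing over $y$ and $j$ gives the result.
\end{proof}

\begin{lemma}\label{lem:group}
Let $\Phi$ be a finite family of nonnegative Borel functions that sum to one on a set $X$. Let $\lambda$ be a measure on $X$ of mass at most one, and let $b>0$. There are at most $b$ sums of members of $\Phi$ such that any measure $\nu$ on $X$ that has the mass of $\lambda$ and matches it on these sums satisfies $\max_{\phi\in\Phi}|\nu(\phi)-\lambda(\phi)|\le2/b$.
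\end{lemma}

\begin{proof}
Put each $\phi$ with $\lambda(\phi)\ge1/b$ in a group of its own. Pack the others, one at a time, into groups with total integral in $[1/b,2/b)$, leaving a last group with total integral below $1/b$. Apart from the last, there are at most $b$ groups, and we take their sums.

Since the masses agree, $\nu$ also matches $\lambda$ on the sum of the last group. If $\phi$ is alone in its group, then $\nu(\phi)=\lambda(\phi)$. Otherwise both numbers lie in $[0,2/b)$.
\end{proof}

We now measure scales relative to a mesh $h=2^{-J}$, where $J\ge0$ is an integer. For an index $\alpha=(r,y,l)\in\Z\times\Y\times\Z_+^D$, let $\Phi^h_\alpha=\Phi_{J+r,y,l}$. This family is empty if it was not defined above, and a maximum over it is then zero. Put
\[
\gamma_\alpha=\min\{4^D2^{Dr-|l|_1},\,2^{-r/2}\},\qquad\gamma=\sum_\alpha\gamma_\alpha.
\]
These numbers do not depend on $h$, and $1\le\gamma<\infty$. For $r\le0$ the first term in the minimum is summable. For $r>0$, the geometric mean of the two terms, with weight $1/(2D+2)$ on the first, gives
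\[
\gamma_\alpha\le2\cdot2^{-r/(4D+4)}\,2^{-|l|_1/(2D+2)},
\]
which is also summable.

\begin{lemma}\label{lem:budget}
Let $\lambda$ be a measure on $[0,1]^D$ of mass at most one, and let $h=2^{-J}$. There are sets $\mathcal T_\alpha$ of at most $\gamma_\alpha h^{-D}$ bounded functions with the following property. If $F$ is a set of indices, and $\nu$ is a measure on $[0,1]^D$ with the mass of $\lambda$ that matches it on $\mathcal T_\alpha$ for all $\alpha\notin F$, then
\begin{equation}\label{budget}
[\nu-\lambda]\le2h^{D+1}\sum_{\alpha\notin F}\gamma_\alpha+h\sum_{\alpha\in F}2^{-r}\max_{\phi\in\Phi^h_\alpha}|\nu(\phi)-\lambda(\phi)|.
\end{equation}
\end{lemma}

\begin{proof}
If $\Phi^h_\alpha$ is empty or $\gamma_\alpha=4^D2^{Dr-|l|_1}$, take $\mathcal T_\alpha=\Phi^h_\alpha$. When this set is matched, the corresponding term in Lemma \ref{lem:chain} vanishes. Otherwise take the sums given by Lemma \ref{lem:group} with $b=2^{-r/2}h^{-D}$. When these are matched, the term is at most $2^{-r}h\cdot2/b=2\gamma_\alpha h^{D+1}$.
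\end{proof}

\begin{lemma}\label{lem:moment}
Let $\delta>0$.

(i) Let $\lambda$ have mass at most $M$ on a cube of side $\ell$. There are at most $C(M\ell/\delta)^a$ bounded functions such that any measure $\nu$ on the cube that has the mass of $\lambda$ and matches it on them satisfies $[\nu-\lambda]\le\delta$. Here $C$ depends only on $D$.

(ii) Let $\int(1+|\xi|)^m\,d\lambda\le A$, where $m>1$. There are at most $\max\{2,C(A/\delta)^a\}$ integrable functions such that any measure $\nu$ that matches $\lambda$ on them has the mass of $\lambda$ and satisfies $[\nu-\lambda]\le\delta$. Here $C$ depends only on $D$ and $m$. In particular, $N(\lambda,\delta)\le\max\{2,C(A/\delta)^a\}$.
\end{lemma}

\begin{proof}
(i) By scaling, assume $M=\ell=1$. If $\delta\ge1$, no function is needed, by (\ref{crude}) with $x$ the center of the cube. Otherwise take the largest $h=2^{-J}$ with $2\gamma h^{D+1}\le\delta$, and apply Lemma \ref{lem:budget} with $F$ empty. This uses at most $\gamma h^{-D}\le C\delta^{-a}$ functions.

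(ii) If $\delta\ge2A$, the functions $1$ and $|\xi|$ suffice, by (\ref{crude}). Otherwise let $K$ be the least integer with $2A2^{-K(m-1)}\le\delta/2$. Then $K\geq 1$ and $K+2\le C(A/\delta)^a$.

On the tail $\{1+|\xi|\ge2^K\}$, use its indicator and the product of this indicator with $|\xi|$. By (\ref{crude}), the tail contributes at most $2A2^{-K(m-1)}\le\delta/2$.

For $0\le i<K$, the shell $\{2^i\le1+|\xi|<2^{i+1}\}$ has mass at most $A2^{-im}$ and lies in a cube of side $2^{i+2}$. Let $\delta_i=c\,\delta\,2^{-i(m-1)/2}$, with $c=c(m)$ such that $\sum_{i\ge0}\delta_i=\delta/2$. Apply (i) with accuracy $\delta_i$ to the restriction of $\lambda$ to the shell. Use the resulting functions, set to zero outside the shell, together with the indicator of the shell. The shells contribute at most $\delta/2$. The total number of functions is at most
\[
K+2+C(A/\delta)^a\sum_{i\ge0}2^{-ia(m-1)/2},
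\]
which is of the required order. The last claim follows from Richter's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
If $\xi=0$ almost surely, use the functions $1$ and $|\xi|$. Otherwise scale so that $\E|\xi|^m=1$. Apply Lemma \ref{lem:moment}(ii) to $\mu$, with $A=2^m$ and with $\delta$ defined by $C(A/\delta)^a=S$. Since $1/a=1+1/D$, this gives the bound. Richter's theorem gives a matching measure with at most $S$ atoms, and it is a probability measure by the lemma.
\end{proof}

\subsection{The local problem and the lower bound}

For $s>0$, define a finite-difference version of $L$ by
\[
L_sf(x)=\sum_{e\in\{0,1\}^{\Y}}(-1)^{D+e_0+\dots+e_D}f\big(x+s(e_1-e_0,\dots,e_D-e_0)\big).
\]
For $u\in\R^D$, with $u_0=0$, let\footnote{This is the Courant hat function, a box spline with $D+1$ directions. Lemma \ref{lem:hat} records standard box spline identities (de Boor, H\"ollig and Riemenschneider (1993)).}
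\[
H(u)=\int_0^11\{u+t\one\in[0,1)^D\}\,dt=\Big(1-\max_{y\in\Y}u_y+\min_{y\in\Y}u_y\Big)_+,\qquad H_s(u)=H(u/s).
\]
The first expression shows that $\int H_s=s^D$ and $\sum_{x\in s\Z^D}H_s(u-x)=1$. The second shows that $H_s$ is continuous, even and supported in $[-s,s]^D$. It also shows that the region under the graph of $H_s$ is a cone of height one, so $\{H_s>0\}$ has volume $(D+1)s^D$.

\begin{lemma}\label{lem:hat}
(i) If $f$ is continuous and $Lf$ is a signed measure $\sigma$ on a neighborhood of $x+[-s,s]^D$, then $L_sf(x)=s\int H_s(\xi-x)\,d\sigma(\xi)$.

(ii) Let $f$ be finitely supported on $s\Z^D$, and let the signed measure $\sigma$ put mass $s^{-1}L_sf(x)$ on each $x\in s\Z^D$. Then $\sigma$ has mass zero, and $G_\sigma(v)=\sum_{x\in s\Z^D}f(x)H_s(v-x)$.
\end{lemma}

\begin{proof}
(i) For smooth $f$, the fundamental theorem of calculus gives
\[
L_sf(x)=\int_0^s\!\!\int_{[0,s]^D}Lf(x+u-t\one)\,du\,dt=s\int H_s(\xi-x)\,Lf(\xi)\,d\xi.
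\]
The general case follows by mollification, since $f$ and $H_s$ are continuous.

(ii) The masses sum to zero because the coefficients of $L_s$ do. By (i), $L_sE=sH_s$. Changing the summation variable gives
\[
G_\sigma(v)=s^{-1}\sum_xL_sf(x)\,E(v-x)=s^{-1}\sum_xf(x)\,L_sE(v-x)=\sum_xf(x)H_s(v-x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rho}]
Apply Lemma \ref{lem:moment}(i) and Richter's theorem to Lebesgue measure on $[0,R]^D$, with $\delta=1$. By (\ref{fund}), the resulting measure restricts to a pattern. So $n(R)\le1+CR^D$.

A pattern restricts to a translated pattern on any open subcube. Hence $n$ is nondecreasing and $n(R)\ge\lfloor R/r\rfloor^Dn(r)$. This gives $\liminf_{R\to\infty}n(R)/R^D\ge n(r)/r^D$ for every $r>0$. The limit therefore exists, equals the supremum, and is finite.

Let $\nu$ be a pattern with function $g$. Take $s>2$, $R>2s$ and $x\in(s,R-s)^D$. If $H_s(\xi-x)=0$ for every atom $\xi$, then Lemma \ref{lem:hat}(i) gives $|L_sg(x)|=s^{D+1}>2^{D+1}$, which contradicts $|g|\le1$. So the sets $\{x:H_s(\xi-x)>0\}$ cover $(s,R-s)^D$, and $n(R)(D+1)s^D\ge(R-2s)^D$. Letting $R\to\infty$ and then $s\downarrow2$ gives the lower bound.

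For $D=1$, put mass $4$ at each multiple of $4$. This is a pattern, with $g$ the $4$-periodic function equal to $1-(x-2)^2/2$ on $[0,4]$. Hence $\rho_1=1/4$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\nu_i$ be probability measures with finite supports $X_i$, and let $[\nu_i-\mu]\le\delta_i$, where $0<\delta_i\to0$. Then for every open set $U$,
\[
\liminf_i\ \delta_i^a\,\#(X_i\cap U)\ge\rho_D\int_Uq^a.
\]
\end{lemma}

\begin{proof}
Fix $R>0$ and $\theta\in(0,1)$. Let $r_i=R\delta_i^{1/(D+1)}$ and $W_i(x)=x+(0,r_i)^D$. Take $x\in U$ at which $q(x)>0$ and the conclusion of the differentiation theorem holds. Let $\sigma_i$ be the restriction of $\mu-q(x)\Leb$ to $W_i(x)$. On this cube,
\[
|G_{\sigma_i}|\le r_i\,|\sigma_i|(\R^D)=o(r_i^{D+1})=o(\delta_i).
\]
Let $g_i$ be $G_{\nu_i-\mu}+G_{\sigma_i}$ minus the midpoint of the range of $G_{\nu_i-\mu}$. For large $i$ we have $W_i(x)\subset U$, and on $W_i(x)$,
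\[
Lg_i=\nu_i-q(x)\Leb,\qquad|g_i|\le\theta^{-D-1}\delta_i.
\]
Define $h$ by $q(x)h^{D+1}=\theta^{-D-1}\delta_i$. The function $u\mapsto g_i(x+hu)/(q(x)h^{D+1})$ then defines a pattern on a cube of side $r_i/h=\theta Rq(x)^{1/(D+1)}$. Hence, for large $i$,
\[
\#(X_i\cap U\cap W_i(x))\ge n\big(\theta Rq(x)^{1/(D+1)}\big).
\]
The integral of the left side over $x\in\R^D$ is $r_i^D\#(X_i\cap U)$, and $r_i^D=R^D\delta_i^a$. By Fatou's lemma,
\[
\liminf_i\ \delta_i^a\,\#(X_i\cap U)\ge\int_{U\cap\{q>0\}}R^{-D}\,n\big(\theta Rq(x)^{1/(D+1)}\big)\,dx.
\]
As $R\to\infty$, the integrand tends to $\rho_D\theta^Dq(x)^a$. Apply Fatou's lemma again, and let $\theta\uparrow1$.
\end{proof}

\subsection{The matching upper bound}

Because $\gamma$ is finite, a finite set $F$ of indices carries all but an arbitrarily small part of it. By (\ref{local}), the families with indices in $F$ are local at scale $h$. The next two lemmas use this observation.

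\begin{lemma}\label{lem:singular}
If $\lambda$ is supported on a compact set $K$ of Lebesgue measure zero, then $\delta^aN(\lambda,\delta)\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
By scaling, assume that $K\subset[0,1]^D$ and that $\lambda$ has mass at most one. Given $\eta>0$, choose a finite $F$ with $\sum_{\alpha\notin F}\gamma_\alpha\le\eta$.

Fix $\alpha=(r,y,l)\in F$, and consider the boxes $B$ for which $\phi_B\in\Phi^h_\alpha$ is not identically zero on $K$. They are disjoint, each has volume at least $2^{-Dr}h^D$, and they lie within distance $O(h)$ of $T_y(K,0)$. This set is compact and null, because $T_y(\cdot,0)$ is affine. So there are $o(h^{-D})$ such boxes as $h=2^{-J}\to0$.

Apply Richter's theorem on $K$ to these functions for all $\alpha\in F$, to the sets $\mathcal T_\alpha$ for $\alpha\notin F$, and to the constant $1$. The second sum in (\ref{budget}) vanishes. Hence $N(\lambda,2\eta h^{D+1})\le(\eta+o(1))h^{-D}$. Taking the largest dyadic $h$ with $2\eta h^{D+1}\le\delta$ gives $\limsup\delta^aN(\lambda,\delta)\le2^D(2\eta)^a\eta$. Since $\eta$ is arbitrary, the lemma follows.
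\end{proof}

\begin{lemma}\label{lem:cluster}
Given a cube $X$ and numbers $M,\eta>0$, there is $s_0>0$ such that the following holds for all $h\in(0,1]$ and all $n$. Let $\lambda=\lambda_1+\dots+\lambda_n$ be a measure on $X$ that gives mass at most $Mh^D$ to every cube of side $h$. If the support of each measure $\lambda_i$ has diameter at most $s_0h$, then
\[
N(\lambda,\eta h^{D+1})\le n+\eta h^{-D}.
\]
\end{lemma}

\begin{proof}
The mass of $\lambda$ is bounded in terms of $X$ and $M$. Rescaling space and mass, and rounding $h$ down to a power of two, changes $M$, $\eta$ and $s_0$ only by bounded factors. We may therefore assume that $X=[0,1]^D$, that the mass is at most one, and that $h=2^{-J}$. Choose a finite $F$ with $\sum_{\alpha\notin F}\gamma_\alpha\le\eta/4$, and take $s_0\le1$.

Apply Richter's theorem on the disjoint union of the supports of the $\lambda_i$.\footnote{This is the counting argument behind the Shapley--Folkman lemma (Starr (1969)).} As functions, use the indicators of the $n$ components and the members of $\mathcal T_\alpha$ for $\alpha\notin F$. We obtain $\nu=\sum_i\nu_i$ with at most $n+\eta h^{-D}$ atoms, which matches $\lambda$ on these sets $\mathcal T_\alpha$. Each $\nu_i$ has the mass of $\lambda_i$ and is carried by its support.

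Let $\alpha=(r,y,l)\in F$ and $\phi\in\Phi^h_\alpha$. By (\ref{local}),
\[
|\nu_i(\phi)-\lambda_i(\phi)|\le2^{r+2}s_0\,\lambda_i(X).
\]
The left side is zero unless the support of $\lambda_i$ meets $\{\phi>0\}$. All such supports lie in a set of diameter $(2^{|l|_1+2-r}+2)h$, so these $\lambda_i$ have total mass at most $C_FMh^D$. The second term in (\ref{budget}) is therefore at most $C_F'Ms_0h^{D+1}$, where $C_F$ and $C_F'$ depend only on $F$ and $D$. Choose $s_0$ with $C_F'Ms_0\le\eta/2$.
\end{proof}

Next we turn an optimal pattern into a rearrangement of mass on a finite grid that has no effect on $G$ outside the cube containing the grid.

\begin{lemma}\label{lem:tile}
There is a constant $C$, depending only on $D$, such that the following holds. For every $\tau\in(0,1/4)$ and $s\in(0,1]$ there are a multiple $R\ge16$ of $s$ and measures $\zeta_0,\dots,\zeta_n$ on the grid $Z=s\Z^D\cap[0,R)^D$ with these properties.

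(a) $n\le\rho_DR^D$. For $i\ge1$, the support of $\zeta_i$ has diameter at most $2s$. The sum $\zeta_1+\dots+\zeta_n$ gives mass at most $C$ to every unit cube.

(b) $\zeta_0$ has mass at most $C\tau R^D$.

(c) Let $\Lambda$ put mass $(1+\tau)s^D$ on each point of $Z$, and let $\sigma=\sum_{i=0}^n\zeta_i-\Lambda$. Then $\sigma$ has mass zero, $|G_\sigma|\le1$, and $G_\sigma=0$ outside $[1,R-1]^D$.
\end{lemma}

\begin{proof}
Take a multiple $R$ of $s$ so large that $\tau R\ge4$ and $2^{D+1}/(\tau R)\le\tau s^D$. Let $\nu$ be a pattern on $(0,R)^D$ with $n=n(R)\le\rho_DR^D$ atoms $\xi^i$, of masses $m_i$. Let $g$ be its function, extended by zero outside the cube.

Let $\chi:\R^D\to[0,1]$ be $(\tau R)^{-1}$-Lipschitz, equal to one on $[2\tau R,(1-2\tau)R]^D$, and equal to zero outside $(\tau R,(1-\tau)R)^D$. Put $f=\chi g$, and define
\[
\psi(x)=s^{-1}\big(L_sf(x)-\chi(x)L_sg(x)\big).
\]
The operator $L_s$ uses $2^{D+1}$ values, all at points within distance $s$ of $x$. Hence $|\psi|\le2^{D+1}/(\tau R)\le\tau s^D$. For $x\in Z$, set
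\[
\zeta_i(\{x\})=\chi(x)\,m_iH_s(\xi^i-x)\quad(i\ge1),\qquad\zeta_0(\{x\})=(1+\tau-\chi(x))s^D+\psi(x).
\]
Then $0\le\zeta_0(\{x\})\le(1-\chi(x)+2\tau)s^D$. At most a fraction $5D\tau$ of the $(R/s)^D$ points of $Z$ have $\chi<1$. This proves (b).

Where $\chi(x)>0$, Lemma \ref{lem:hat}(i) gives $\sum_im_iH_s(\xi^i-x)=s^D+s^{-1}L_sg(x)$. So for every $x\in Z$,
\[
\sigma(\{x\})=\chi(x)s^{-1}L_sg(x)+\psi(x)=s^{-1}L_sf(x).
\]
At the other points of $s\Z^D$, both $\sigma$ and $L_sf$ vanish. By Lemma \ref{lem:hat}(ii), $\sigma$ has mass zero and $G_\sigma(v)$ is a convex combination of values of $f$ at points within distance $s$ of $v$. This proves (c).

It remains to prove the last claim of (a). Let $W$ be a closed unit cube on which $\chi$ is not identically zero. Its closed $2$-neighborhood lies in $(0,R)^D$. Let $\varphi\ge0$ be a translate of a fixed smooth function, equal to one on the $1$-neighborhood of $W$ and supported in its $2$-neighborhood. Then
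\[
\sum_{i\ge1}\zeta_i(W)\le\nu(\varphi)\le\int\varphi+\int|L\varphi|,
\]
because $\nu=\Leb+Lg$ and $|g|\le1$. The right side depends only on $D$.
\end{proof}

\begin{lemma}\label{lem:simple}
Let $\lambda$ have density $\sum_jc_j1_{A_j}$, where the sum is finite, $c_j>0$, and the sets $A_j$ are compact and disjoint. Then
\[
\limsup_{\delta\to0}\delta^aN(\lambda,\delta)\le\rho_D\sum_jc_j^a\,\Leb(A_j).
\]
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1/4)$ and a cube $X$ containing all the $A_j$. Let $s\in(0,1]$ be a number to be chosen below, independently of $\delta$, and take $R$, $Z$, $\Lambda$, $\zeta_i$ and $\sigma$ from Lemma \ref{lem:tile}. Put
\[
h=\delta^{1/(D+1)},\qquad h_j=\big((1+\tau)/c_j\big)^{1/(D+1)}h.
\]

\textbf{First step: rearranging the mass.} For each $j$, partition $\R^D$ into tiles $u+[0,Rh_j)^D$, with $u\in Rh_j\Z^D$. Each tile is the disjoint union of the grids $u+t+h_jZ$, for $t\in[0,sh_j)^D$. Call a grid \emph{good} if it is contained in $A_j$, and let $\Theta_{j,u}$ be the set of $t$ that give good grids. For a signed measure $\zeta$ on $Z$, let $\zeta^{j,u,t}$ be its image under $x\mapsto u+t+h_jx$, and put
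\[
\zeta^{j,u}=\frac{c_j}{(1+\tau)s^D}\int_{\Theta_{j,u}}\zeta^{j,u,t}\,dt.
\]
Then $\Lambda^{j,u}$ is exactly the restriction of $\lambda$ to the union of the good grids of the tile.

Let $\lambda^\circ=\lambda-\sum_{j,u}\Lambda^{j,u}$ be the remaining part of $\lambda$, and define the nonnegative measures
\[
\lambda'=\sum_{j,u}\sum_{i\ge1}\zeta_i^{j,u},\qquad\lambda''=\lambda^\circ+\sum_{j,u}\zeta_0^{j,u}.
\]
Both are carried by $X$, and $\lambda'+\lambda''-\lambda=\sum_{j,u}\sigma^{j,u}$.

By Lemma \ref{lem:tile}(c), $\sigma^{j,u}$ has mass zero, and $G_{\sigma^{j,u}}$ vanishes outside its own tile. It is bounded by $c_jh_j^{D+1}/(1+\tau)=\delta$. Only tiles that meet $A_j$ contribute, and for small $\delta$ these tiles are pairwise disjoint, also for different $j$. Hence
\begin{equation}\label{rearr}
[\lambda'+\lambda''-\lambda]\le\delta.
\end{equation}

\textbf{Second step: the measure $\lambda'$.} Since $A_j$ is compact, at most $(\Leb(A_j)+o(1))/(Rh_j)^D$ tiles meet it. So $\lambda'$ is a sum of at most
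\[
\Big(\rho_D\sum_jc_j^a\,\Leb(A_j)+o(1)\Big)\delta^{-a}
\]
nonzero measures $\zeta_i^{j,u}$, and the support of $\zeta_i^{j,u}$ has diameter at most $3sh_j$.

A cube of side $h_j$ meets at most $2^D$ tiles of the $j$-th partition. By Lemma \ref{lem:tile}(a), each of them contributes at most $Cc_jh_j^D$ to its $\lambda'$-mass. It follows that $\lambda'$ gives mass at most $Mh^D$ to every cube of side $h$, where $M$ depends only on $D$ and the $c_j$. In particular, $M$ does not depend on $s$ or $R$.

Take $s_0$ from Lemma \ref{lem:cluster} for $X$, this $M$, and $\eta=\tau$. We now choose $s$ so that $3sh_j\le s_0h$ for all $j$. This choice is independent of $\delta$, because the ratios $h_j/h$ are. Lemma \ref{lem:cluster} gives
\[
N(\lambda',\tau\delta)\le\Big(\rho_D\sum_jc_j^a\,\Leb(A_j)+\tau+o(1)\Big)\delta^{-a}.
\]

\textbf{Third step: the measure $\lambda''$.} If $\xi\in A_j$ lies on a grid that is not good, then $\xi+h_jx\notin A_j$ for some $x$ in the finite set $Z-Z$. By continuity of translations in $L^1$, the mass of $\lambda^\circ$ tends to zero with $\delta$. By Lemma \ref{lem:tile}(b), the mass of $\zeta_0^{j,u}$ is at most $C\tau$ times that of $\Lambda^{j,u}$. So for small $\delta$ the mass of $\lambda''$ is at most $C_\lambda\tau$. Here and below, $C_\lambda$ denotes constants that depend only on $\lambda$ and $X$. Lemma \ref{lem:moment}(ii), with $m=2$, gives
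\[
N(\lambda'',\sqrt\tau\,\delta)\le2+C_\lambda\tau^{a/2}\delta^{-a}.
\]

Combining the last two steps with (\ref{subadd}) and (\ref{rearr}), we obtain
\[
\limsup_{\delta\to0}\delta^aN\big(\lambda,(1+\tau+\sqrt\tau)\delta\big)\le\rho_D\sum_jc_j^a\,\Leb(A_j)+\tau+C_\lambda\tau^{a/2}.
\]
Rescaling $\delta$ and letting $\tau\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Lemma \ref{lem:lower} with $U=\R^D$ gives $\liminf_{\delta\to0}\delta^aN(\mu,\delta)\ge\rho_D\int q^a$. Since $\rho_D>0$, Lemma \ref{lem:moment}(ii) then shows that $\int q^a<\infty$.

Let $\tau>0$. By approximation with simple functions and inner regularity, $\mu$ is a sum of nonnegative measures $\mu_1+\mu_2+\mu_3$ of the following kinds. The measure $\mu_1$ is as in Lemma \ref{lem:simple}, with density at most $q$. The measure $\mu_2$ is supported on a compact null set. The remainder satisfies $\int(1+|\xi|)^m\,d\mu_3\le\tau$. By (\ref{subadd}),
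\[
N\big(\mu,(1+2\sqrt\tau)\delta\big)\le N(\mu_1,\delta)+N(\mu_2,\sqrt\tau\,\delta)+N(\mu_3,\sqrt\tau\,\delta).
\]
By Lemmas \ref{lem:simple}, \ref{lem:singular} and \ref{lem:moment}(ii), the right side is at most $(\rho_D\int q^a+C\tau^{a/2}+o(1))\delta^{-a}$. Letting $\tau\to0$ gives
\[
\lim_{\delta\to0}\delta^aN(\mu,\delta)=\rho_D\int q^a.
\]
Now put $\delta=(t/S)^{1/a}$ in (\ref{convert}), with $t>0$. For large $S$, we get $S^{1/a}e_S\le t^{1/a}$ if $t>\rho_D\int q^a$, and $S^{1/a}e_S\ge t^{1/a}$ if $t<\rho_D\int q^a$. This proves the theorem.
\end{proof}

\subsection{Support points and weights}

\begin{proof}[Proof of Theorem \ref{thm:points}]
Let $\hat\mu_S$ be the law of $\xi$ under $\hat Q_S$, and let $\delta_S=\err(\hat Q_S)$. By Theorem \ref{thm:limit}, $S\delta_S^a\to\rho_D\int q^a$. Lemma \ref{lem:lower} then gives
\[
\liminf_S\ S^{-1}\#(X_S\cap U)\ge\int_Uq^a\Big/\int q^a
\]
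for every open $U$. Since $\#X_S\le S$, the total masses tend to one, and (i) follows from the portmanteau theorem.

By (\ref{fund}) and $[\hat\mu_S-\mu]\to0$, we have $\hat\mu_S\to\mu$ as distributions. These are probability measures, so the convergence is weak. Dividing $\hat\mu_S(U)\to\mu(U)$ by the count given by (i) yields (ii).

In case (iii), $\hat\mu_S$ dominates the measure in (i). In the limit, $\mu$ dominates the probability measure with density $q^a/\int q^a$, so the two are equal. Thus $\mu$ is absolutely continuous, and $q$ is almost everywhere constant on $\{q>0\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:equal}]
Let $\psi(v)$ be the limit of $(\hG-\G)(0,-v,w_2,\dots,w_D)$ as $w_2,\dots,w_D\to-\infty$. Then $|\psi|\le\err(\hat Q_S)$. The function $\psi$ is Lipschitz, with
\[
\psi'(v)=Q(\xi_1>v)-\hat Q_S(\xi_1>v)\quad\text{almost everywhere.}
\]
On the interval $I=[t(2/(3S)),t(1/(3S))]$, the first term lies in $[1/(3S),2/(3S)]$. The second term is at least $1/S$ to the left of the largest value of $\xi_1$ under $\hat Q_S$, and it is zero to the right. So on a subinterval of at least half the length of $I$, the function $\psi$ is monotone with $|\psi'|\ge1/(3S)$. Therefore $2\err(\hat Q_S)\ge\Leb(I)/(6S)$, which is the stated bound.

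In the logit model $t(u)=\log((1-u)/u)$, so $\Leb(I)\ge\log2$. In general, the intervals $I$ for $S=1,2,4,\dots$ cover a half-line. Hence $\sum_i2^i\err(\hat Q_{2^i})=\infty$, which excludes $\err(\hat Q_S)=O(S^{-1-\eta})$.
\end{proof}

\subsection{The estimator}

\begin{proof}[Proof of Theorem \ref{thm:mult}]
(i) Let $F_{zy}$ be the distribution function of $\xi_z-\xi_y$, which is continuous and strictly increasing. Put $\Psi_y(\xi)=(F_{zy}(\xi_z-\xi_y))_{z\ne y}\in(0,1)^D$. For given $w$, action $y$ is strictly optimal on $\{\Psi_y<c\}$ and weakly optimal on $\{\Psi_y\le c\}$, where $c_z=F_{zy}(w_y-w_z)$ and the inequalities are coordinatewise.

Let $n=\lceil\log_2S\rceil$ and $b=S/(2(D+1)(n+1)^D)$. For each $y$, there are $(n+1)^D$ partitions of $[0,1)^D$ into dyadic boxes of one shape with all sides at least $2^{-n}$. Apply Lemma \ref{lem:group}, with this $b$, to the indicators of the preimages under $\Psi_y$ of each partition. This produces at most $S/2$ functions. Add the functions from the proof of Theorem \ref{thm:rate} for $\lfloor S/2\rfloor$, and apply Richter's theorem. After a common shift, we obtain $\hat Q_S$ with at most $S$ points and $\err(\hat Q_S)=O(S^{-1-1/D})$.

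If $c\in2^{-n}\Z^D\cap[0,1]^D$, then $\prod_z[0,c_z)$ is a disjoint union of at most $(n+1)^D$ of these boxes. So $Q$ and $\hat Q_S$ differ by at most $2(n+1)^D/b$ on $\{\Psi_y<c\}$. For general $c$, both choice regions lie between two sets of this form whose $Q$-probabilities differ by at most $D2^{-n}$, because the coordinates of $\Psi_y$ are uniform under $Q$.

Now let $w\in\hat{\mathcal I}_0(p)$. By (\ref{subdiff}), $p_y$ lies between the $\hat Q_S$-probabilities of the two choice regions of $y$. Hence $|p-\nabla\G(w)|=O(S^{-1}(\log S)^{2D})$, uniformly in $p$ and $w$. For $p\in P$ and large $S$, both $p$ and $\nabla\G(w)$ lie in a fixed compact convex subset of the interior of $\Delta$, on which $w^0$ is Lipschitz. Finally, $w=w^0(\nabla\G(w))+\G(w)\one$, and $|\G(w)|=|\G(w)-\hG(w)|\le\err(\hat Q_S)$. This proves (i).

(ii) Take $p^\circ$ in the relative interior of $P$, and let $w(t)=w^0(p^\circ)+t\iota^0$. Choose $t_0>0$ so that $\nabla\G(w(t))$ stays in the relative interior of $P$ for $t\in[0,t_0]$. For large $S$, the sets $\partial\hG(w(t))$ do so as well.

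For each support point of $\hat Q_S$, the set of optimal actions at $w(t)$ is constant on either side of a single value of $t$. By (\ref{subdiff}), $\partial\hG(w(t))$ is therefore constant on an open subinterval of $[0,t_0]$ of length at least $t_0/(S+1)$. Hence there are $p$ in the relative interior of $P$ and $w,w'\in\partial\hG^*(p)$ with $w'-w=t_0\iota^0/(2S+2)$.

Let $u=\iota^0-\iota^1$. For small $\eta>0$, monotonicity of $\partial\hG^*$ gives $u\cdot\hat w(p+\eta u)\ge u\cdot w'$ and $u\cdot\hat w(p-\eta u)\le u\cdot w$. Therefore
\[
\frac{t_0}{2S+2}\le4\sup_P|\hat w-w^0|+2\,|w^0(p+\eta u)-w^0(p-\eta u)|.
\]
Letting $\eta\to0$ gives (ii), with $c=t_0/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
Let $f(t)=\G^*(p+t(\iota^y-p))$ for $t\in[0,1/2]$. Since $w^0$ is a continuous selection of $\partial\G^*$,
\[
f'(t)=(\iota^y-p)\cdot w^0\big(p+t(\iota^y-p)\big).
\]
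So $f$ has $k+1$ continuous derivatives, bounded uniformly over $p\in P$. Because $\G(w^0(p))=0$, we have $f(0)=p\cdot w^0(p)$, and hence $f(0)+f'(0)=w^0_y(p)$.

By Taylor's theorem, $t^{-1}\sum_ic_if(it)=f'(0)+O(t^k)$. By Proposition \ref{prop:loss}, replacing $\G^*$ by $\hG^*$ changes $f(0)+t^{-1}\sum_ic_if(it)$ by at most $(1+t^{-1}\sum_i|c_i|)\err(\hat Q)$. This proves the bound, and the rate follows by substitution.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABN} C. Aistleitner, D. Bilyk, and A. Nikolov. Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2016)}. Springer, 2018. arXiv:1703.06127.

\bibitem{BT} C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. \emph{Proceedings of the American Mathematical Society}, 134:3035--3040, 2006.

\bibitem{BHR} C. de Boor, K. H\"ollig, and S. Riemenschneider. \emph{Box Splines}. Springer, 1993.

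\bibitem{BLM} J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Mathematica}, 162:73--141, 1989.

\bibitem{BW} J. Bucklew and G. Wise. Multidimensional asymptotic quantization theory with $r$th power distortion measures. \emph{IEEE Transactions on Information Theory}, 28:239--247, 1982.

\bibitem{BG} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numerica}, 13:147--269, 2004.

\bibitem{CGS} K. Chiong, A. Galichon, and M. Shum. Duality in dynamic discrete-choice models. \emph{Quantitative Economics}, 7:83--115, 2016. Numbering follows arXiv:2102.06076.

\bibitem{GS} A. Galichon and B. Salani\'e. Cupid's invisible hand: Social surplus and identification in matching models. \emph{Review of Economic Studies}, 89:2600--2629, 2022.

\bibitem{GL} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.

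\bibitem{HR} R. Henrion and W. R\"omisch. Problem-based optimal scenario generation and reduction in stochastic programming. \emph{Mathematical Programming}, 191:183--205, 2022.

\bibitem{HM} J. Hotz and R. Miller. Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies}, 60:497--529, 1993.

\bibitem{Ke} J. Kennan. A note on discrete approximations of continuous distributions. Mimeo, University of Wisconsin--Madison, 2006.

\bibitem{Ma96} J. Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \emph{Acta Mathematica}, 177:55--73, 1996.

\bibitem{Ma99} J. Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.

\bibitem{McC} D. McClure. Nonlinear segmented function approximation and analysis of line patterns. \emph{Quarterly of Applied Mathematics}, 33:1--37, 1975.

\bibitem{McF} D. McFadden. Econometric models of probabilistic choice. In C. Manski and D. McFadden, editors, \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press, 1981.

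\bibitem{Ph} G. Phillips. Algorithms for piecewise straight line approximations. \emph{Computer Journal}, 11:211--212, 1968.

\bibitem{Pi} J. Pierce. Asymptotic quantizing error for unbounded random variables. \emph{IEEE Transactions on Information Theory}, 16:81--83, 1970.

\bibitem{PSSW} M. Prabhu, C. Schwiegelshohn, S. Shyam, and E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600, 2026.

\bibitem{Ri} H. Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der Deutschen Gesellschaft f\"ur Versicherungsmathematik}, 3:147--162, 1957.

\bibitem{Ro} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RTPH} R. Rossi, S. A. Tarim, S. Prestwich, and B. Hnich. Piecewise linear lower and upper bounds for the standard normal first order loss function. \emph{Applied Mathematics and Computation}, 231:489--502, 2014.

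\bibitem{Ru} J. Rust. Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. \emph{Econometrica}, 55:999--1033, 1987.

\bibitem{Si} J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

\bibitem{St} R. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37:25--38, 1969.

\bibitem{Za} P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Transactions on Information Theory}, 28:139--149, 1982.

\end{thebibliography}

\end{document}
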